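# Confidence Intervals after Regression Model Checking: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth, identifiable parametric model is fitted by minimum $L_2$ distance to a heteroscedastic regression function on $[0,1]^d$. The design density is unknown, bounded below and $\beta$-Hölder. If the model is false, the regression function is only known to be $s$-Hölder, where $s=0$ means bounded. We ask whether a check that a true model passes can make a root-$n$ normal interval for the best fitting parameter safe to report, uniformly over all these regression functions. Under bounds on the conditional variance and fourth moment, this is possible if and only if $\beta+\max(s,d/4)>d/2$. Without a check, the condition for linear models is $\beta+s>d/2$. For weighted integrals of the regression function we find the threshold for every pair of nested Hölder classes. We also find the shortest order of length of an honest interval at smooth laws when $\max(s,\beta)<d/4$. These two results extend to the mean of a response missing at random, with no smoothness of the covariate density.

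## 1 Introduction

This paper determines when a lack-of-fit test can justify the parametric inference that follows it. Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y)$, where $X$ has an unknown density $f$ on $\mathcal I=[0,1]^d$. Let $\mu(x)$ and $\sigma^2(x)$ be the mean and variance of $Y$ given $X=x$. For a model $\{m_\theta:\theta\in\Theta\}$ and a measure $G$ with density $g$, the best fitting parameter is
$$\mathcal M(\mu)=\operatorname{argmin}_{\theta\in\Theta}\int_{\mathcal I}(\mu-m_\theta)^2\,dG .$$

Koul and Ni (2004) test $H_0:\mu\in\{m_\theta\}$ by minimizing an integrated square of smoothed residuals. They prove that under $H_0$, for a twice continuously differentiable $f$, the minimizer is root-$n$ consistent and asymptotically normal. In practice one runs the test and, if it accepts, reports the normal interval. But acceptance does not establish $H_0$, and their theorems do not bound the error rate of this practice.

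Say that a parameter can be *certified* if there are a root-$n$ normal interval and a check with two properties. Under $H_0$, the check is passed with probability tending to one. Whether or not $H_0$ holds, the probability of passing and then missing the parameter on a given side is asymptotically at most the nominal one, uniformly.

Suppose that $f$ is $\beta$-Hölder and $\mu$ is $s$-Hölder. Under the moment and regularity conditions of Section 2, we prove that a coordinate of $\mathcal M(\mu)$ can be certified if and only if
$$\beta+\max(s,d/4)>d/2. \tag{1.1}$$
For a linear model and no check, uniform asymptotic normality requires $\beta+s>d/2$. So a check can stand in for $d/4$ derivatives of $\mu$, and for no more. Take $\beta=2$ and assume only that $\mu$ is bounded. Normal inference is then possible for $d\le3$ without a check, and for $d\le7$ with one. For $d\ge9$, the shortest honest interval has length of order $n^{-4/d}$ even when the model is true.

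Condition (1.1) follows from a theorem on the functional
$$\psi=\int_{\mathcal I}w(x)\mu(x)\,dx, \tag{1.2}$$
with $w$ known and smooth. In a linear model, every coordinate of $\mathcal M(\mu)$ has this form. Let validity be required under the smoothness indices $(s,\beta)$, and passing under larger indices $(s',\beta')$. Put
$$\tilde s=\max\{s,\min(s',d/4)\},\qquad \tilde\beta=\max\{\beta,\min(\beta',d/4)\}. \tag{1.3}$$
Then $\psi$ can be certified if and only if $\tilde s+\tilde\beta>d/2$. In particular, one of the two functions must be *assumed* smoother than $d/4$. Once it is, the smoothness needed of the other can be left to the data.

The reason is as follows. The bias of our estimator is an inner product of the parts of $\mu$ and $w/f$ that are finer than roughly the spacing $n^{-1/d}$ of the design. These parts cannot be estimated. However, a lack-of-fit statistic with window $h$ measures their size at that scale to within $(n^2h^d)^{-1/4}$, and this equals $h^{d/4}$ at $h=n^{-1/d}$. Our check combines such statistics over windows from about $n^{-1/d}$ down to $n^{-2/d}$.

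Several earlier results suggest that checking cannot help. Leeb and Pötscher (2005) describe the failure of uniformity after pretesting. In Gaussian regression with a fixed design and a convex symmetric class, an honest interval for a linear functional can be shortened at the centre of the class by at most a constant factor; see Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018). With $\mu$ and $f$ both unknown, our model is not convex, and the gain can be a power of $n$.

The threshold without a check is essentially known. For the missing data mean, Robins et al. (2009) proved that root-$n$ estimation needs $s+\beta\ge d/2$. Liu et al. (2017) attained efficiency when $s+\beta>d/2$, with no smoothness of the covariate density. Holzmann and Meister (2024) study (1.2) itself, and show that the root-$n$ rate fails when neither function is smooth. Closest in aim is the work of Liu, Mukherjee and Robins (2020), who test whether the bias of a doubly robust estimator invalidates its Wald interval. Their tests need no smoothness and can refute an interval, but acceptance carries no guarantee. We find how much must be assumed for it to carry one.

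Our tools have the following sources. Bounding a bias by a quadratic statistic is the device behind adaptive confidence balls; see Robins and van der Vaart (2006), Bull and Nickl (2013) and, for rough designs, Aronow and Lopatto (2026). The exponent in (5.1) below also occurs in testing under weak norms (Tang and Yang, 2023). The estimator combines the double cross-fitting of Newey and Robins (2018) with a series inversion of the Gram matrix, as in Liu et al. (2017). The truncation in Theorem 5.1(c) follows Robins et al. (2008). The lower bounds use sign mixtures like those of Birgé and Massart (1995) and Robins et al. (2009).

The assumptions are listed in Section 2, and the procedure is constructed in Section 3. Section 4 proves the threshold, and Section 5 treats the length of honest intervals. Section 6 covers nonlinear models, and Section 7 covers missing responses.

## 2 Assumptions

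Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathcal I,dx)$. For $p>0$, let $|u|_p$ be the Hölder norm of order $p$, based on derivatives up to order $\lceil p\rceil-1$. Let $|u|_0=\|u\|_\infty$. Fix
$$L>1,\qquad 0\le s\le s',\qquad 0\le\beta\le\beta',\qquad s+\beta>0,$$
and an integer $k\ge\max(s',\beta',d)$.

The conditions on the errors, the design and the regression function are:

**(e)** $\sigma^2(x)\ge1/L$ and $E(Y^4\mid X=x)\le L$ for all $x$.

**(f)** $f\ge1/L$ and $|f|_\beta\le L$.

**(r)** $|\mu|_s\le L$.

Let $\mathcal P$ be the class of laws satisfying (e), (f) and (r). Let $\mathcal P'$ consist of those laws in $\mathcal P$ for which also $|\mu|_{s'}\le L$ and $|f|_{\beta'}\le L$. A law is *interior* to a class if it satisfies the defining bounds with a smaller $L$. An example is a uniform $X$ with an independent random sign $Y$.

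The weight in (1.2) satisfies:

**(w)** $w\in C^k(\mathcal I)$ is known and not identically zero.

The next three conditions are used only in Section 6.

**(g)** $G$ has a density $g\in C^k(\mathcal I)$.

**(m1)** $\Theta\subset\mathbb R^q$ is compact and convex, with nonempty interior. The map $\theta\mapsto m_\theta$ is twice continuously differentiable from a neighbourhood of $\Theta$ into $C^k(\mathcal I)$.

**(m2)** $\int(m_\theta-m_\vartheta)^2dG\ge c|\theta-\vartheta|^2$ on $\Theta^2$, for some $c>0$.

**Definition 2.1.** A real parameter $\psi(P)$ *can be certified on* $\mathcal Q\subset\mathcal P$ if there are statistics $\hat\psi$ and $\hat\tau>0$, events $\mathcal C_n$ determined by the sample, and a constant $C_0$, such that $Z_n=n^{1/2}(\hat\psi-\psi(P))/\hat\tau$ has the following properties.

**(C1)** Uniformly in $P\in\mathcal Q$, $P(\mathcal C_n,\ \hat\tau\le C_0)\to1$ and $Z_n\to_d\mathcal N(0,1)$.

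**(C2)** For every $z>0$ and both signs,
$$\limsup_n\ \sup_{P\in\mathcal P}P(\mathcal C_n,\ \pm Z_n>z)\le1-\Phi(z).$$

Here $\mathcal C_n$ is the event that the check is passed, and $\Phi$ is the standard normal distribution function. Note that (C2) bounds a joint probability, not one conditional on passing.

Fix $0<\alpha<1/2$. Intervals $I_n$ are *honest* if $\liminf_n\inf_{\mathcal P}P(\psi\in I_n)\ge1-\alpha$. Under (C2), reporting the normal interval on $\mathcal C_n$ and the whole line otherwise is honest.

The letters $c,C$ denote positive constants that do not depend on $n$, on $P$ or on a resolution level. All stochastic order statements are uniform over the class under discussion.

## 3 The estimator and the lack-of-fit statistics

Let $V_l$ be the space of functions that are polynomials of degree at most $k$ on each dyadic cube of side $2^{-l}$. Let $\Pi_l$ and $\Pi_l^f$ be the orthogonal projections on $V_l$ in $L_2(dx)$ and $L_2(f\,dx)$. Write $\Pi_l(x,y)$ for the kernel of $\Pi_l$.

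By the equivalence of norms on polynomials, $\Pi_l(x,x)\le C2^{ld}$, and both projections are bounded in the supremum norm. Comparison with a Taylor polynomial gives, cube by cube,
$$\|u-\Pi_lu\|_\infty+\|u-\Pi_l^fu\|_\infty\le C2^{-lp}|u|_p,\qquad 0\le p\le k. \tag{3.1}$$
Since $\int(\Pi_l^fu)^2f=\langle\Pi_l^fu,\Pi_l(uf)\rangle$, we also have
$$\|\Pi_l^fu\|\le C\|\Pi_l(uf)\|. \tag{3.2}$$

Fix a small $\varepsilon>0$, and choose $h=2^{-j}$ with $h^{-d}\asymp n^{1-\varepsilon}$. Put
$$v=w/f,\qquad \bar\mu=\Pi_j^f\mu,\qquad \bar v=\Pi_j^fv,$$
$$e_1=(\mu-\bar\mu)f,\qquad e_2=(v-\bar v)f,\qquad B=\int(\mu-\bar\mu)(v-\bar v)f .$$
Then $|v|_\beta\le C$ on $\mathcal P$, and $|v|_{\beta'}\le C$ on $\mathcal P'$.

We set aside a fixed number of disjoint subsamples, called folds, each of size $n_0\ge\lfloor n/\log n\rfloor$. The remaining $N\ge n/2$ observations form the main sample. The symbol $\mathbb P$ denotes the average over a fold not used before, and $\mathbb P_N$ the average over the main sample.

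Define two operators on $V_j$ by $\Omega u=\Pi_j(fu)$ and $\hat\Omega u=\mathbb P[\Pi_j(\cdot,X)u(X)]$. The spectrum of $\Omega$ lies in $[1/L,L]$. In an orthonormal basis adapted to the cubes, both are block diagonal with blocks of fixed size. The entries of $\hat\Omega$ average variables whose absolute values and variances are at most $Ch^{-d}$. Bernstein's inequality and a union bound show that
$$\|\hat\Omega-\Omega\|_{\rm op}\le n^{-\varepsilon/3}$$
with probability tending to one. **All moments of our statistics are computed conditionally on this fold, on this event.** The resulting statements in probability then hold unconditionally.

Starting from $\mu^{(0)}=v^{(0)}=0$, iterate
$$\mu^{(i)}=\mu^{(i-1)}+\hat\Omega^{-1}\mathbb P\big[\Pi_j(\cdot,X)(Y-\mu^{(i-1)}(X))\big],$$
$$v^{(i)}=v^{(i-1)}+\hat\Omega^{-1}\big\{\Pi_jw-\mathbb P[\Pi_j(\cdot,X)v^{(i-1)}(X)]\big\}.$$
Let $\hat\mu$ and $\hat v$ be the results after $\lceil6/\varepsilon\rceil$ steps. The estimator of $\psi$ is
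$$\hat\psi=\int w\hat\mu+\mathbb P_N\hat\xi,\qquad \hat\xi=\hat v(X)(Y-\hat\mu(X)).$$
Let $\hat\tau^2$ be $1/n$ plus the variance of $\hat\xi$ in the main sample.

For the check, define the smoothed residuals
$$\hat e_{1l}=\mathbb P[\Pi_l(\cdot,X)(Y-\hat\mu(X))],\qquad \hat e_{2l}=\Pi_lw-\mathbb P[\Pi_l(\cdot,X)\hat v(X)],$$
using the same folds for all $l$. Let $\hat e'_{1l},\hat e'_{2l}$ be independent copies, built on new folds from their own copies of $\hat\mu,\hat v$. Put
$$T_{il}=\langle\hat e_{il},\hat e'_{il}\rangle,\qquad t_l=2^{ld/4}n_0^{-1/2},\qquad \hat a_{il}=\{\max(T_{il},0)+t_l^2\}^{1/2}. \tag{3.3}$$
Thus $T_{1l}$ is a split-sample distance of the Koul–Ni type with window $2^{-l}$, and $T_{2l}$ is its counterpart for the design. Finally, let $U=\min(U_1,U_2)$, where
$$U_1=\sum_{l>j}2^{-l\beta}\min(2^{-ls},\hat a_{1l}),\qquad U_2=\sum_{l>j}2^{-ls}\min(2^{-l\beta},\hat a_{2l}).$$
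Terms with $t_l\ge1$ are not random, so only $O(\log n)$ distances are needed.

Call a random function $\hat u$ a *good estimator* of $u$ if
$$\|E\hat u-u\|_\infty\le Cn^{-2},\qquad \operatorname{Var}\langle\hat u,\chi\rangle\le C\|\chi\|^2/n_0\quad\text{for all }\chi\in L_2 .$$
If $\hat u$ takes values in $V_l$, the choice $\chi=\Pi_l(x,\cdot)$ gives
$$\sup_xE(\hat u(x)-u(x))^2\le C2^{ld}/n_0. \tag{3.4}$$
Let $\hat u'$ be an independent good estimator of $u'$, and let $b$ be a bounded function. Conditioning on $\hat u$ gives
$$E\langle\hat u-u,\ b(\hat u'-u')\rangle^2\le C2^{ld}/n_0^2. \tag{3.5}$$

**Lemma 3.1.** *On $\mathcal P$, the functions $\hat\mu,\hat v,\hat e_{1l},\hat e_{2l}$ are good estimators of $\bar\mu,\bar v,\Pi_le_1,\Pi_le_2$, respectively.*

**Proof.** The operator $\Lambda=I-\hat\Omega^{-1}\Omega$ has norm at most $Cn^{-\varepsilon/3}$. Being block diagonal, it has the same bound in the supremum norm. Since $\Omega\bar\mu=\Pi_j(f\mu)$,
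$$\mu^{(i)}-\bar\mu=\Lambda(\mu^{(i-1)}-\bar\mu)+\hat\Omega^{-1}\zeta_i .$$
Here $\zeta_i$ is centred given the earlier folds, and
$$E\langle\zeta_i,\chi\rangle^2\le Cn_0^{-1}\|\chi\|^2\big\{1+\sup_xE\mu^{(i-1)}(x)^2\big\}.$$
Hence $E\mu^{(i)}=\bar\mu-\Lambda^i\bar\mu$. By induction, $\operatorname{Var}\langle\mu^{(i)},\chi\rangle\le C\|\chi\|^2/n_0$ and $\sup_xE\mu^{(i)}(x)^2\le C(1+h^{-d}/n_0)\le C$. At the last step the bias is $O(n^{-2})$. The argument for $\hat v$ is the same, since $\Omega\bar v=\Pi_jw$.

Given $\hat\mu$, the mean of $\hat e_{1l}$ is $\Pi_l((\mu-\hat\mu)f)$, which is a good estimator of $\Pi_le_1$. The expected conditional variance of $\langle\hat e_{1l},\chi\rangle$ is at most
$$n_0^{-1}\int(\Pi_l\chi)^2\{\sigma^2+E(\mu-\hat\mu)^2\}f\le C\|\chi\|^2/n_0 .$$
The same reasoning applies to $\hat e_{2l}$. □

**Lemma 3.2.** *Uniformly on $\mathcal P$, $P(c\le\hat\tau\le C)\to1$ and*
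$$N^{1/2}(\hat\psi-\psi+B)/\hat\tau\to_d\mathcal N(0,1).$$
*For each fixed law, $\hat\tau^2\to\int w^2\sigma^2/f$ in probability.*

**Proof.** Let $\xi=\bar v(X)(Y-\bar\mu(X))$. By (3.4) and independence, $E(\hat\xi-\xi)^2\le Ch^{-d}/n_0\to0$. Also $E\xi^4\le C$, and
$$\operatorname{Var}\xi\ge c\|\bar v\|^2\ge c\|\Pi_jw\|^2\ge c .$$
Both $\mu-\bar\mu$ and $v-\bar v$ are orthogonal to $V_j$ in $L_2(f\,dx)$. Therefore
$$\begin{aligned}\hat\psi-\psi&=(\mathbb P_N-P)\hat\xi-\int(\hat\mu-\mu)(\hat v-v)f\\&=(\mathbb P_N-P)\hat\xi-B-\int(\hat\mu-\bar\mu)(\hat v-\bar v)f .\end{aligned}$$
By (3.5), the last integral has second moment at most $Ch^{-d}/n_0^2=o(1/n)$. So $\hat\psi-\psi+B=(\mathbb P_N-P)\xi+o_p(n^{-1/2})$, while $\hat\tau^2=\operatorname{Var}\xi+o_p(1)$. Lyapunov's theorem gives the normal limit.

For a fixed law, $\bar\mu$ and $\bar v$ are bounded and converge in $L_2$ to $\mu$ and $v$. This gives the last claim. □

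The next lemma shows that $U$ bounds the unknown bias.

**Lemma 3.3.** *On $\mathcal P$, $E(|B|/U)\le C$. Moreover,*
$$EU_1\le C\sum_{l>j}2^{-l\beta}\min\{2^{-ls},\ \|\mu-\bar\mu\|+t_l\}. \tag{3.6}$$
*The same bound holds for $U_2$ after interchanging $s$ with $\beta$ and $\mu$ with $v$.*

**Proof.** Let $a_{il}=\|\Pi_le_i\|$. Lemma 3.1 and (3.5) give $E|T_{il}-a_{il}^2|\le Ct_l(a_{il}+t_l)$. Since
$$\big|\hat a_{il}-(a_{il}^2+t_l^2)^{1/2}\big|\le|T_{il}-a_{il}^2|\big/(a_{il}^2+t_l^2)^{1/2},$$
it follows that
$$E|\hat a_{il}-a_{il}|\le Ct_l. \tag{3.7}$$
Together with $a_{1l}\le L\|\mu-\bar\mu\|$, this proves (3.6).

Let $D_l=\Pi_l^f-\Pi_{l-1}^f$. By orthogonality,
$$B=\sum_{l>j}\int(D_l\mu)(D_lv)f .$$
By (3.1), $\|D_l\mu\|\le C2^{-ls}$ and $\|D_lv\|\le C2^{-l\beta}$. By (3.2), $\|D_l\mu\|\le C\|\Pi_l^f(\mu-\bar\mu)\|\le Ca_{1l}$. Hence $|B|\le C(U_1+W)$, where
$$W=\sum_{l>j}2^{-l\beta}\min(2^{-ls},|\hat a_{1l}-a_{1l}|).$$
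By (3.7), $EW\le C\sum_{l>j}2^{-l\beta}\min(2^{-ls},t_l)$. This nonrandom sum never exceeds $U_1$, because $\hat a_{1l}\ge t_l$. Thus $E(|B|/U_1)\le C$. The argument for $U_2$ is symmetric, and $1/U\le1/U_1+1/U_2$. □

## 4 The threshold for certification

Recall $\tilde s$ and $\tilde\beta$ from (1.3).

**Theorem 4.1.** *Assume (w), and let $\mathcal P,\mathcal P'$ be as in Section 2.*

*(a) The functional (1.2) can be certified on $\mathcal P'$ if and only if*
$$\tilde s+\tilde\beta>d/2. \tag{4.1}$$
*In that case one may use $\hat\psi,\hat\tau$ of Section 3, with $n_0=\lfloor n/\log n\rfloor$ and $\varepsilon$ small, and*
$$\mathcal C_n=\{U\le n^{-1/2}/\log n\}.$$

*(b) If $\tilde s+\tilde\beta<d/2$, then for some $\gamma>0$ no honest interval has length $o_p(n^{-1/2+\gamma})$ uniformly on $\mathcal P'$.*

Condition (4.1) says that either $\beta>d/4$ and $s'+\beta>d/2$, or $s>d/4$ and $s+\beta'>d/2$. The procedure in (a) does not use $L$.

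All our lower bounds rest on one construction, in which $h\le n^{-1/d}$ is a free window. Let $P_0$ be an interior law of $\mathcal P$, with design density $f_0$, regression function $\mu_0$ and parameter $\psi_0$. There is a bounded function $S(x,y)$ with
$$E_0(S\mid X)=0,\qquad E_0(SY\mid X)=1 .$$
To obtain it, truncate $y-\mu_0(x)$ at a large constant, centre it, and divide by its conditional covariance with $Y$. By (e), this covariance is bounded below.

Changing the sign of $w$ if necessary, take a cube on which $w\ge c>0$. Pack it with disjoint cubes $Q_i$ of side $h$, of order $h^{-d}$ in number. On each $Q_i$ choose a function $b_i$ with $\|b_i\|_\infty=1$ that is orthogonal to $f_0$, to $w$ and to all polynomials of degree less than $k$. We take $b_i$ to be a rescaled element of one fixed subspace of $C_c^\infty((0,1)^d)$ of sufficiently large finite dimension. Then $\int b_i^2\asymp h^d$, and the derivatives of order $p$ are $O(h^{-p})$.

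For signs $\kappa_i,\kappa_i^*$, put $\phi=\sum\kappa_ib_i$ and $\phi^*=\sum\kappa_i^*b_i$. For small amplitudes $\eta,\delta\ge0$, define
$$dP=\{1+\delta\phi(x)+\eta\phi^*(x)S(x,y)\}\,dP_0. \tag{4.2}$$
This law has
$$f=f_0(1+\delta\phi),\qquad \mu=\mu_0+\frac{\eta\phi^*}{1+\delta\phi}=\mu_0+\eta\phi^*-\frac{\eta\delta\phi\phi^*}{1+\delta\phi}. \tag{4.3}$$
We compare two mixtures of the laws $P^n$.

- Under $\mathbf P_1$, the amplitudes are $(\eta,\delta)$, the $\kappa_i$ are independent fair signs, and $\kappa_i^*=\kappa_i$.
- Under $\mathbf P_0$, the amplitudes are $\eta_0\in\{0,\eta\}$ and $\delta_0\in\{0,\delta\}$, and all signs are independent and fair.

**Lemma 4.1.** *There is $c_0>0$ such that the following hold when $0<\eta\le c_0h^s$ and $0<\delta\le c_0h^\beta$.*

*(i) All laws in both mixtures belong to $\mathcal P$. Those in $\mathbf P_0$ belong to $\mathcal P'$ if $P_0$ is interior to $\mathcal P'$, $\eta_0\le c_0h^{s'}$ and $\delta_0\le c_0h^{\beta'}$.*

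*(ii) Under $\mathbf P_1$, $\psi\le\psi_0-c\eta\delta$. Under $\mathbf P_0$, $\psi-\psi_0=o_p(\eta\delta)$.*

*(iii) The total variation distance between the mixtures satisfies*
$${\rm TV}\le Cnh^{d/2}\zeta,\qquad \zeta=\eta\delta+(\eta^2-\eta_0^2)+(\delta^2-\delta_0^2).$$

*(iv) Every honest interval satisfies $\mathbf P_0(|I_n|\ge c\eta\delta/2)\ge1-2\alpha-{\rm TV}-o(1)$.*

**Proof.** By (4.3), $|\mu-\mu_0|_p\le C\eta h^{-p}$ and $|f-f_0|_p\le C|f_0|_p\,\delta h^{-p}$ for $0\le p\le k$. The conditional law of $Y$ is multiplied by $1+O(\eta)$. This proves (i).

Since $\int wb_i=0$,
$$\psi-\psi_0=-\eta\delta\sum_i\kappa_i\kappa_i^*\int\frac{wb_i^2}{1+\delta\kappa_ib_i}.$$
Under $\mathbf P_1$ this is at most $-c\eta\delta$. Under $\mathbf P_0$ the corresponding expression is centred, with variance at most $C\eta^2\delta^2h^d$. This proves (ii).

For (iii), note that all the laws give the same probability to each $Q_i$. Condition on the cube, if any, in which each observation falls. Under either mixture, the groups of observations in different cubes are then independent. Observations outside the cubes have the same law under both.

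Suppose that $Q_i$ contains $p$ observations. Their likelihood ratios $\ell_1,\ell_0$ with respect to $P_0$ are sign averages of a product of $p$ factors from (4.2). Expand this product into $3^p$ monomials in the amplitudes. In $\ell_1$, only the monomials of even total degree survive. In $\ell_0$, only those of even degree in each amplitude survive.

Thus $\ell_1=\ell_0$ if $p\le1$. For $p\ge2$, every monomial in $\ell_1-\ell_0$ contains the factor $\eta\delta$, or $\eta^2$ with $\eta_0=0$, or $\delta^2$ with $\delta_0=0$. Hence $|\ell_1-\ell_0|\le C^p\zeta$. As $\ell_0\ge2^{-p}$, the squared Hellinger distance for this cube is at most $C^p\zeta^21\{p\ge2\}$.

Squared Hellinger distances are subadditive over independent groups. Averaging over the counts and using $nh^d\le1$, we obtain
$${\rm TV}^2\le Ch^{-d}\zeta^2\sum_{p\ge2}\frac{(Cnh^d)^p}{p!}\le Cn^2h^d\zeta^2 .$$

For (iv), the left endpoint of $I_n$ is at most $\psi_0-c\eta\delta$ with $\mathbf P_1$-probability at least $1-\alpha-o(1)$. The right endpoint is at least $\psi_0-c\eta\delta/2$ with $\mathbf P_0$-probability at least $1-\alpha-o(1)$. Transfer the first event to $\mathbf P_0$ and intersect. □

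**Proof of Theorem 4.1.** *Sufficiency in (a).* By Lemma 3.3,
$$n^{1/2}|B|\,1_{\mathcal C_n}\le|B|/(U\log n)=o_p(1)$$
uniformly on $\mathcal P$. Since $N/n\to1$, Lemma 3.2 gives (C2). It also gives (C1), once we show that $P(\mathcal C_n)\to1$ on $\mathcal P'$.

Under (4.1), one of $\tilde s,\tilde\beta$ exceeds $d/4$. Suppose that $\tilde\beta$ does, so that $\tilde\beta=\beta>d/4$. Then the terms $2^{-l\beta}t_l$ decrease geometrically. Also $t_j\le h^{d/4}$, because $n_0h^d\ge1$. On $\mathcal P'$, (3.1) and (3.6) therefore give
$$EU_1\le Ch^\beta\min\{h^s,\ h^{s'}+h^{d/4}\}\le Ch^{\tilde s+\tilde\beta}.$$
Choose $\varepsilon$ so that $(1-\varepsilon)(\tilde s+\tilde\beta)>d/2$. Markov's inequality yields $P(\mathcal C_n)\to1$. If instead $\tilde s>d/4$, use $U_2$.

*Necessity in (a).* Let $P_0$ be interior to $\mathcal P'$. Given $\eta\le c_0h^{\tilde s}$ and $\delta\le c_0h^{\tilde\beta}$, choose the null amplitudes as follows. If $\tilde s\ge d/4$, put $\eta_0=0$. Otherwise $\tilde s=s'$, and we put $\eta_0=\eta$. Choose $\delta_0$ from $\tilde\beta$ in the same way. Then $\mathbf P_0$ is a mixture over $\mathcal P'$, and
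$${\rm TV}\le Cnh^{d/2}(\eta\delta+h^{d/2}). \tag{4.4}$$

Suppose that $\tilde s+\tilde\beta\le d/2$ and that (C1) and (C2) hold. For a small constant $\lambda>0$, take
$$h^d=\lambda/n,\qquad \eta=c_0h^{\tilde s},\qquad \delta=c_0h^{d/2-\tilde s}.$$
Then ${\rm TV}\le C\lambda$, and $n^{1/2}(\psi-\psi_0)\le-c\lambda^{1/2}$ under $\mathbf P_1$. The constants do not depend on $\lambda$. Consider the event
$$\mathcal E=\mathcal C_n\cap\{n^{1/2}(\hat\psi-\psi_0)+c\lambda^{1/2}>\hat\tau\}.$$
Under $\mathbf P_1$ it implies $Z_n>1$. So $\mathbf P_1(\mathcal E)\le1-\Phi(1)+o(1)$ by (C2). By (C1) and Lemma 4.1(ii),
$$\mathbf P_0(\mathcal E)\ge1-\Phi\big(1-c\lambda^{1/2}/(2C_0)\big)-o(1).$$
The two probabilities differ by at least a constant times $\lambda^{1/2}$. For small $\lambda$, this contradicts ${\rm TV}\le C\lambda$.

*Proof of (b).* Take $h^d=n^{-1-4\gamma}$, $\eta=c_0h^{\tilde s}$ and $\delta=n^{-1/2+\gamma}/\eta$. If $\gamma$ is small, then $\delta\le c_0h^{\tilde\beta}$ for large $n$. By (4.4), ${\rm TV}\le Cn^{-\gamma}$. Now apply Lemma 4.1(iv). □

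**Remark 4.1.** *Checking an arbitrary fit.* Let $s=0$ and $\beta>d/4$. Let $\tilde\mu$ be any uniformly bounded regression estimate computed from a separate fold. Apply the procedure to $Y-\tilde\mu(X)$, and add $\int w\tilde\mu$ to the estimate. Given $\tilde\mu$, the new data satisfy (e), (f) and (r) with a larger $L$. So (C2) holds however poor the fit is.

If $\|\tilde\mu-\mu\|=O_p(n^{-1/4})$, then (3.6) gives $U_1=O_p(h^{\beta+d/4})$. For small $\varepsilon$, the check is then passed with probability tending to one. A rate condition of this kind is usually assumed for validity, as in Chernozhukov et al. (2018). Here it affects only the chance of passing.

## 5 Length of honest intervals

Define
$$r_n=n^{-2(s+\beta)/\{4\min(s,\beta)+d\}}. \tag{5.1}$$
When $\max(s,\beta)<d/4$, this exceeds $n^{-1/2}$ by a power of $n$.

**Theorem 5.1.** *Assume (w).*

*(a) Let $\max(s,\beta)<d/4$. For every interior law $P_0$ of $\mathcal P$ there is $c>0$ such that all honest intervals satisfy*
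$$\liminf_nP_0(|I_n|\ge cr_n)\ge(1-2\alpha)/2 .$$

*(b) Let $\max(s,\beta)<d/4$. Suppose that $s\le\beta$ and $s'\ge d/4$, or that $\beta\le s$ and $\beta'\ge d/4$. Then there is an honest interval of length $O_p(r_n)$ uniformly on $\mathcal P'$.*

*(c) Let $s\le\beta$, let $s'\ge s$ and $\beta'\ge\beta$ be arbitrary, and put*
$$r=\min\Big\{\frac12,\ \frac{2(s+\beta)}{4s+d},\ \frac{2(s'+\beta)}{2(s'+\beta)+d}\Big\}.$$
*For every $\gamma>0$, some honest interval has length $O_p(n^{-r+\gamma})$ uniformly on $\mathcal P'$. None has length $o_p(n^{-r})$ uniformly on $\mathcal P'$.*

By (a), if both assumed indices are below $d/4$, honest root-$n$ inference is impossible at every interior law, however smooth.

**Proof of (a).** Take $h=n^{-2/\{4\min(s,\beta)+d\}}$, $\eta=c_1h^s$, $\delta=c_1h^\beta$ and $\eta_0=\delta_0=0$. Then $\mathbf P_0=P_0^n$, ${\rm TV}\le Cc_1^2$ and $\eta\delta=c_1^2r_n$. Apply Lemma 4.1(iv) with $c_1$ small.

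**Proof of (b).** Use Section 3 with $n_0\asymp n$. By Lemmas 3.2 and 3.3, the interval
$$\hat\psi\pm M(n^{-1/2}+U) \tag{5.2}$$
is honest for a large constant $M$. By symmetry, suppose that $s\le\beta$ and $s'\ge d/4$. The terms $2^{-l\beta}\min(2^{-ls},t_l)$ increase geometrically up to the level $l_*$ with $2^{-l_*}\asymp n^{-2/(4s+d)}$. After it they decrease geometrically. Their sum is $O(r_n)$, so (3.6) gives
$$EU_1\le C(h^{\beta+d/4}+r_n)\quad\text{on }\mathcal P'.$$
For small $\varepsilon$ the first term is negligible, because
$$\frac\beta d+\frac14-\frac{2(s+\beta)}{4s+d}=\frac{(d-4s)(d-4\beta)}{4d(4s+d)}>0 .$$

**Proof of (c).** If $s'\ge\beta$, the third entry in $r$ is at least $4\beta/(4\beta+d)$. This is at least the minimum of the other two entries.

*Lower bound.* The bound $n^{-1/2}$ follows by comparing an interior law $P_0$ of $\mathcal P'$ with $(1+c_1n^{-1/2}wS)\,dP_0$. If the second entry is below $1/2$, then $\beta<d/4$ and part (a) applies. It remains to treat $s'\le\beta$ with $s'+\beta<d/2$. Take
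$$h=n^{-2/(2s'+2\beta+d)},\qquad \eta=\eta_0=c_1h^{s'},\qquad \delta=c_1h^\beta,\qquad \delta_0=0 .$$
Then $\zeta\le2\eta\delta$ and ${\rm TV}\le Cc_1^2$, so Lemma 4.1(iv) applies.

*Upper bound.* Return to the notation of Section 3, with $n_0\asymp n$. Replacing $s'$ by $\min(s',\beta)$ does not change $r$, so assume $s'\le\beta$.

If $s'+\beta\ge d/2$, then $\beta\ge d/4$. By (3.6), $EU_1\le C(h^{d/2}+n^{-1/2}\log n)$ on $\mathcal P'$, and the interval (5.2) suffices.

Now let $s'+\beta<d/2$. We shall estimate part of $B$. Choose $J$ with $2^{-J}\asymp n^{-2/(2s'+2\beta+d)}$, so that $cn\le2^{Jd}\le Cn^2$. Let $\bar\rho$, $\hat\rho$ and $e_3=1-\bar\rho f$ be the versions of $\bar v$, $\hat v$ and $e_2$ for $w\equiv1$. We have $1/f=\bar\rho(1+e_3)+e_3^2/f$ and $|e_2|+|e_3|\le Ch^\beta$. Hence
$$B=\int e_1e_2/f=\int\bar\rho e_1e_2(1+e_3)+O(h^{3\beta}\|e_1\|).$$

On a cube of side $h$, $\Pi_j^fu$ differs from a Taylor polynomial of $u$ by a polynomial of size $O(h^p|u|_p)$. Its Hölder norm of order $p$ on that cube is therefore $O(|u|_p)$. So, cube by cube, $e_2$ and $e_3$ have bounded norms of order $\beta$. The functions $e_1$ and $\bar\rho e_1$ have bounded norms of order $s$ on $\mathcal P$, and of order $s'$ on $\mathcal P'$.

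Write $u^{[l]}=(\Pi_l-\Pi_{l-1})u$. For $i=2,3$ we have $\Pi_je_i=0$, and so $e_i=\sum_{l>j}e_i^{[l]}$ with $\|e_i^{[l]}\|_\infty\le C2^{-l\beta}$. Define
$$B^*=\sum_{j<l\le J}\int\bar\rho e_1e_2^{[l]}+\sum_{l,l'>j,\ l+l'\le J+j}\int\bar\rho e_1e_2^{[l]}e_3^{[l']}.$$
With $\lambda_n=2^{-(J+j)\beta}\log n+h^{3\beta}$, we obtain
$$|B-B^*|\le C\sum_{l>J}2^{-l\beta}\|(\bar\rho e_1)^{[l]}\|+C\lambda_n\big(\|\Pi_{l_*}e_1\|+2^{-l_*s}\big). \tag{5.3}$$

Each of the $O(\log^2n)$ terms of $B^*$ has the form $\int\bar\rho e_1F$, where $F$ has one or two factors. Estimate it by
$$\mathbb P[\hat\rho(X)(Y-\hat\mu(X))\hat F(X)],$$
where $\hat F$ is the product of independent good estimators of the factors, supplied by Lemma 3.1. The bias is $O(n^{-2})$. By (3.4), $\sup_xE\hat F(x)^2\le C2^{(J-j)d}$.

Given the estimated functions, the variance of this average has expectation at most $C2^{(J-j)d}/n$. Its conditional mean is affine in each of at most four independent good estimators. The Efron–Stein inequality bounds the variance of that mean by the same quantity. The resulting estimator of $B^*$ therefore satisfies
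$$\hat B^*-B^*=O_p\big(2^{Jd/2}n^{-1+\varepsilon/2}\log^2n\big)=O_p(n^{-r+\varepsilon})\quad\text{on }\mathcal P .$$

The same variance argument shows that $\mathbb P[(\Pi_l-\Pi_{l-1})(\cdot,X)\hat\rho(X)(Y-\hat\mu(X))]$ is a good estimator of $(\bar\rho e_1)^{[l]}$. Form $\hat a_l^*$ from two independent copies of it, as in (3.3), and put
$$U^*=\sum_{l>J}2^{-l\beta}\min(2^{-ls},\hat a_l^*)+\lambda_n\hat a_{1l_*}.$$
Since $t_{l_*}\asymp2^{-l_*s}$, (5.3) and the proof of Lemma 3.3 give $E(|B-B^*|/U^*)\le C$ on $\mathcal P$. Thus, for large $M$, the interval
$$\hat\psi+\hat B^*\pm M(n^{-r+\varepsilon}+U^*)$$
is honest. On $\mathcal P'$,
$$EU^*\le C\Big\{2^{-J(s'+\beta)}+\sum_{l>J}2^{-l\beta}\min(2^{-ls},t_l)+\lambda_nh^{s'}+\lambda_nt_{l_*}\Big\}.$$
The first two terms are $O(n^{-r}\log n)$. Up to factors $n^{O(\varepsilon)}$, the last two are at most
$$2^{-J\beta}n^{-(s'+\beta)/d}\quad\text{and}\quad n^{-2\beta/d}n^{-2s/(4s+d)} .$$
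The former is $O(2^{-J(s'+\beta)})$, because $2^{Jd}\le Cn^2$ and $s'\le\beta$. The latter is at most $n^{-2(s+\beta)/(4s+d)}$. Taking $\varepsilon$ small completes the proof. □

**Remark 5.1.** For $\beta<s$, Theorem 4.1 decides certification in every case. We do not determine the optimal length for $\beta<s$ when (4.1) fails and Theorem 5.1(b) does not apply.

## 6 The minimum distance parameter

Let $\mathcal M(\mu)$ denote any minimizer, and fix a nonzero $a\in\mathbb R^q$. Let $\Theta_0$ be a compact subset of the interior of $\Theta$. The null class $\mathcal H_0$ consists of the laws in $\mathcal P$ with $|f|_{\beta'}\le L$ and $\mu=m_\theta$ for some $\theta\in\Theta_0$. We take $L$ large enough for $\mathcal H_0$ to contain an interior law.

**Theorem 6.1.** *Assume (g), (m1) and (m2).*

*(a) The parameter $a^T\mathcal M(\mu)$ can be certified on $\mathcal H_0$ if and only if $\max(s,d/4)+\tilde\beta>d/2$. For $\beta'=\beta$, this is (1.1).*

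*(b) If $s\le\beta<d/4$, some honest interval for $a^T\mathcal M(\mu)$ has length $O_p(r_n)$ uniformly on $\mathcal H_0$. None has length $o_p(r_n)$ at an interior law of $\mathcal H_0$.*

The proof uses a linearization that needs $\mu$ to be close to the model only in a weak norm. For $\theta\in\Theta$, put
$$\Sigma_\theta=\int\dot m_\theta\dot m_\theta^TdG,\qquad w_\theta=a^T\Sigma_\theta^{-1}\dot m_\theta\,g,\qquad A_\theta=\sup_{\|\chi\|_{C^k}\le1}\Big|\int(\mu-m_\theta)\chi\Big|,$$
where the dot denotes the gradient in $\theta$. By (m2), $\Sigma_\theta\ge cI$. The functions $w_\theta$ form a compact subset of $C^k$ that does not contain zero.

**Lemma 6.1.** *We have $|\mathcal M(\mu)-\theta|\le CA_\theta$. If $\mathcal M(\mu)$ is interior to $\Theta$, then*
$$a^T\mathcal M(\mu)=a^T\theta+\int w_\theta(\mu-m_\theta)+O(A_\theta^2).$$

**Proof.** Write $\theta_*=\mathcal M(\mu)$. Its minimizing property gives
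$$c|\theta_*-\theta|^2\le\int(m_{\theta_*}-m_\theta)^2dG\le2\int(\mu-m_\theta)(m_{\theta_*}-m_\theta)\,dG\le CA_\theta|\theta_*-\theta| .$$
At an interior minimizer, (m1) and this bound give
$$0=\int(\mu-m_{\theta_*})\dot m_{\theta_*}dG=\int(\mu-m_\theta)\dot m_\theta\,dG-\Sigma_\theta(\theta_*-\theta)+O(A_\theta^2).\qquad\square$$

**Proof of Theorem 6.1.** *A preliminary estimator.* By (3.1), (3.2), (m1) and (m2), there is a fixed level $l_0$ such that
$$\|\Pi_{l_0}((m_\theta-m_\vartheta)f)\|\ge c|\theta-\vartheta| .$$
On a separate fold, let $\tilde\theta$ minimize $\|\mathbb P[\Pi_{l_0}(\cdot,X)(Y-m_\theta(X))]\|$. This is a Koul–Ni estimator with a fixed window. The summands are Lipschitz in $\theta$, so the average is within $O_p(n_0^{-1/2})$ of its mean, uniformly in $\theta$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Hence, on $\mathcal H_0$, both $\|\mu-m_{\tilde\theta}\|$ and the error of $\tilde\theta$ are $O_p(n_0^{-1/2})$. From now on, condition on $\tilde\theta$.

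*A bound for the weak norm.* Let $\Delta=\mu-m_{\tilde\theta}$. The function $\mathbb P[\Pi_l(\cdot,X)(Y-m_{\tilde\theta}(X))]$ is a good estimator of $\Pi_l(\Delta f)$. Form $\hat a_{0l}$ from two independent copies of it, as in (3.3), and put
$$U_0=\sum_{l\ge0}2^{-l\beta}\min(2^{-ls},\hat a_{0l}).$$
With $D_0=\Pi_0^f$, we have $\int\Delta\chi=\sum_{l\ge0}\int(D_l\Delta)\,D_l(\chi/f)\,f$. Since $|\Delta|_s\le C$ and $|\chi/f|_\beta\le C$ for $\|\chi\|_{C^k}\le1$, it follows that
$$A_{\tilde\theta}\le C\sum_{l\ge0}2^{-l\beta}\min\{2^{-ls},\|\Pi_l(\Delta f)\|\}.$$
The proof of Lemma 3.3 now yields
$$E(A_{\tilde\theta}/U_0)\le C\ \text{ on }\mathcal P,\qquad U_0=O_p\Big(\sum_{l\ge0}2^{-l\beta}\min(2^{-ls},t_l)\Big)\ \text{ on }\mathcal H_0. \tag{6.1}$$

*Upper bounds.* For (b), take $n_0\asymp n$. By Lemma 6.1 and (6.1), $a^T\tilde\theta\pm MU_0$ is honest for large $M$. Its length is $O_p(r_n)$ on $\mathcal H_0$.

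For (a), apply Theorem 4.1 with $w=w_{\tilde\theta}$, $s'=k$ and a larger $L$. Its proof is uniform over the weights $w_\theta$. Estimate the parameter by
$$a^T\tilde\theta+\hat\psi-\int w_{\tilde\theta}m_{\tilde\theta}.$$
Add two requirements to $\mathcal C_n$: that $U_0\le n^{-1/4}/\log n$, and that $\tilde\theta$ is at distance at least $n^{-1/4}$ from the boundary of $\Theta$. On this event $A_{\tilde\theta}=o_p(n^{-1/4})$, uniformly on $\mathcal P$. So $\mathcal M(\mu)$ is interior, up to an event of vanishing probability, and the remainder in Lemma 6.1 is $o_p(n^{-1/2})$. This gives (C2).

The condition in (a) forces $\beta>d/4$ or $s>d/4$. The sum in (6.1) is then $O(n_0^{-1/2})$ or $O(n_0^{-2s/(4s+d)})$, respectively. Both are $o(n^{-1/4}/\log n)$. Hence the added requirements hold with probability tending to one on $\mathcal H_0$, and (C1) follows.

*Lower bounds.* Take $P_0$ interior to $\mathcal H_0$, with $\mu_0=m_{\theta_0}$, and let $w=w_{\theta_0}$. Use the mixtures from the necessity part of Theorem 4.1(a), with $s'=k$, and from Theorem 5.1(a). In both cases $\eta_0=0$, so $\mathbf P_0$ is a mixture over $\mathcal H_0$. By (4.3) and the vanishing moments of the $b_i$,
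$$A_{\theta_0}\le C(h^k+\eta\delta),$$
whence $A_{\theta_0}^2=o(\eta\delta)$. By Lemma 6.1, $a^T\mathcal M(\mu)-a^T\theta_0=\psi-\psi_0+o(\eta\delta)$. So Lemma 4.1(ii) holds for this parameter, and both proofs apply unchanged. □

**Remark 6.1.** At a fixed law of $\mathcal H_0$, the certified estimator has asymptotic variance
$$\int\frac{w_{\theta_0}^2\sigma^2}{f}=a^T\Sigma_{\theta_0}^{-1}\Big(\int\frac{\sigma^2\dot m_{\theta_0}\dot m_{\theta_0}^Tg^2}{f}\Big)\Sigma_{\theta_0}^{-1}a .$$
This is the variance in Theorem 4.1 of Koul and Ni (2004). When the model is true, the certified interval is therefore asymptotically no longer than theirs.

## 7 Missing responses

Suppose now that we observe $(X,R,RY)$, where the response indicator $R$ is independent of $Y$ given $X$. Let $w$ be the unknown density of $X$, and let $\pi(x)=P(R=1\mid X=x)$. The parameter $\psi=EY=\int w\mu$ is also the mean outcome under an unconfounded treatment.

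Keep (e) and (r), and replace (f) and (w) by
$$1/L\le w\le L,\qquad \pi\ge1/L,\qquad |\pi|_\beta\le L .$$
In $\mathcal P'$, require $|\pi|_{\beta'}\le L$ in place of the bound on $f$. Of an interior law, require also that $\sup\pi<1$. No smoothness of $w$ is assumed.

**Theorem 7.1.** *In this model, $EY$ can be certified on $\mathcal P'$ if and only if $\tilde s+\tilde\beta>d/2$. The conclusions of Theorem 4.1(b) and of Theorem 5.1(a), (b) also hold.*

**Proof.** Put $f=\pi w$, so that $v=w/f=1/\pi$. The upper bounds in question used the smoothness of $f$ and $w$ only through that of $v$.

In Section 3, insert the factor $R$ in every sample average. Replace each integral $\int w\chi$ by the average of $\chi(X)$ over the same subsample. For example,
$$\hat e_{2l}=\mathbb P[\Pi_l(\cdot,X)(1-R\hat v(X))].$$
All conditional means are unchanged, and each new average has variance at most $L\|\chi\|^2/n_0$. So Lemmas 3.1 and 3.3 remain true.

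The estimator becomes $\hat\psi=\mathbb P_N\hat\xi$, with
$$\hat\xi=\hat\mu(X)+R\hat v(X)(Y-\hat\mu(X)).$$
Define $\xi$ in the same way from $\bar\mu$ and $\bar v$. Its variance is at least $\int\bar v^2\sigma^2f\ge c$, and the decomposition in Lemma 3.2 is unchanged. The uniform normal limit follows, and with it the upper bounds.

For the lower bounds, let $\pi_0$ be the response probability under $P_0$. Replace the density ratio in (4.2) by
$$1+\delta\phi(X)\frac{R-\pi_0(X)}{1-\pi_0(X)}+\eta\phi^*(X)RS(X,Y).$$
This leaves the law of $X$ unchanged, and gives $\pi=\pi_0(1+\delta\phi)$ and the same $\mu$ as in (4.3). The coefficients of $\delta\phi$ and $\eta\phi^*$ are bounded. Hence Lemma 4.1 and its applications hold with the same proofs. □
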